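# The Noise Exponent of Error-in-Variables Switched Systems with Dwell Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much a dwell time is worth when a switched ARX system must be identified from very noisy input/output data. At noise level $\sigma$ the necessary record length grows like $\sigma^{2\kappa}$, and we determine the exponent $\kappa$. Consider $s$ generic subsystems with $d$ coefficients each, a dwell time $T$, and an exciting input of unknown law. With $\tau=\min\{T,d\}$, we show that $\kappa$ equals $d[(1+s\tau/d)^{1/\tau}-1]$ up to universal constant factors, provided that $T\le d/2$ or $s\le 2^d$. If $T=1$ or $sT\le d$, then $\kappa=2s$ exactly. Thus a short dwell time leaves the exponent unchanged, a dwell time comparable to the system order lowers it to order $\log s$, and no longer one improves that order. The upper bound is attained without segmenting the data, using Gram matrices weighted by polynomials that vanish unless a given subsystem is active. The lower bound holds for every estimator.**

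***Index Terms*—Error in Variables Identification, Switched Systems, Dwell Time, Sample Complexity.**

## I. Introduction

A dwell time guarantees that consecutive samples of a switched system usually come from the same subsystem. Sznaier, Zhang and Camps [1] use this to identify error-in-variables switched ARX (EIV-SARX) systems by segmenting the record and clustering the Gram matrices of the segments. Their guarantee concerns low noise. At high noise a segment of fixed length reveals almost nothing about its label, and it is unclear whether the dwell time still helps.

Existing methods that tolerate large noise fall mainly into two groups. The first is algebraic. The hybrid decoupling constraint [2] multiplies the equations of all $s$ subsystems. Hojjatinia, Lagoa and Dabbene [3] debias the associated moments of order $2s$ and obtain consistency at any level of output noise. These moments have variance of order $\sigma^{4s}$, and the dwell time is not used. The second group treats mixtures of regressions or linear systems [4], [5]. There, short batches sharing a label are known to help, but the batch boundaries are given and the inputs are observed exactly and drawn independently of the label. Optimization methods for the EIV problem, such as [6], do not address sample complexity.

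This paper determines the exponent of the noise level in the sample complexity, jointly in the dwell time, the order and the number of subsystems. Under the dwell time assumed in [1], the cost $\sigma^{4s}$ of the algebraic approach drops to $\sigma^{O(\log s)}$, and this order of the exponent is optimal. Without a dwell time, $\sigma^{4s}$ is optimal in the EIV setting. The same function also gives the least degree of a decoupling constraint.

We take the debiasing of moments from [3]. The passage from matching moments to high-noise lower bounds follows the literature on multireference alignment [7]. Tensor powers of subspaces are used for subspace clustering in [8]. The new ingredients are polynomials of low degree that replace the segmentation, even across unknown switches, and a proof that their degree has the optimal order.

Section II collects background and states the problem. Section III contains the main result and the estimator, Section IV gives examples, and Section V concludes. Proofs are in the Appendix.

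## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $n_a\ge n_b\ge1$ | model orders, with $d\doteq n_a+n_b$ |
| $\phi_t$ | regressor $[y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_b}]^\top$ |
| $z_t$ | $[y_t,\phi_t^\top]^\top$ |
| $\ell_{\theta,t}$ | residual $y_t-\theta^\top\phi_t$, for $\theta\in\mathbb R^d$ |
| $\lVert q\rVert$ | Euclidean norm of the coefficients of a polynomial $q$ |
| $f_L(x)$ | $(1+x)^{1/L}-1$ |

The function $f_L$ is increasing and concave, and $\ln(1+x)/L\le f_L(x)\le x/L$. A tuple $\Theta=(\theta_1,\dots,\theta_s)$ is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every tuple is generic.

### B. Windows and Patterns

The *window* on the time interval $[a,a+E-1]$ is the vector
$$(\phi_a,u_a,\dots,u_{a+E-1},y_a,\dots,y_{a+E-1})\in\mathbb R^{d+2E},$$
and $E$ is its length. A *pattern* $\pi$ assigns a subsystem $\pi_t$ to each instant of the interval. The equations $\ell_{\theta_{\pi_t},t}=0$ define a subspace $\mathcal B_\pi$ of codimension $E$, whose *free coordinates* are $\phi_a$ and the inputs. We write $\mathcal B^E(\theta)$ when the single subsystem $\theta$ is active. Under this subsystem the regressor obeys $\phi_{t+1}=A(\theta)\phi_t+\mathbf e\,u_t$, where $\mathbf e$ is a fixed coordinate vector.

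**Lemma 1.** *(i) For generic $\theta$, the pair $(A(\theta),\mathbf e)$ is reachable. For generic $\Theta$, the map $(\phi_a,u_a,\dots,u_{t-1})\mapsto\phi_t$ is therefore onto along every pattern, and $\mathcal B_\pi$ projects onto the pattern space of every subinterval.*

*(ii) If $E\le d$, then $\bigcup_\theta\mathcal B^E(\theta)$ contains a dense open set.*

### C. Polynomials Vanishing on Subspaces

For a homogeneous ideal $I$, let $H_I(\xi)=\sum_k\dim(I_k)\xi^k$. The *initial degree* of $I$ is the least degree of a nonzero element.

**Theorem 1.** *Let $I$ be the vanishing ideal of a union of $J\ge1$ arbitrary subspaces of codimension $L\geq 1$ in $\mathbb R^D$. Then*
$$H_I(\xi)\ge\frac{[1-(1-\xi)^L]^J}{(1-\xi)^D},\qquad 0<\xi<1,\tag{1}$$
*and the initial degree of $I$ is at most $10\,D f_L(JL/D)$.*

Derksen [9] showed that, for transversal arrangements, the two sides of (1) differ by a polynomial. The inequality is an analogue of Harris's correlation inequality [10]. Hong, Huang and Tsakiris [11] bound the regularity of general arrangements by a multiple of $J^{1/L}$, but their prefactor is exponential when $L$ is proportional to $D$. Theorem 1 concerns only the initial degree, and it has the uniformity in $D$ and $L$ needed here.

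### D. Problem Statement

Consider $s\ge2$ subsystems and the model
$$y_t=\theta_{\pi_t}^\top\phi_t,\qquad y^m_t=y_t+\eta_t,\qquad u^m_t=u_t+\nu_t.\tag{2}$$
The noises are independent $\mathcal N(0,\sigma^2)$ variables, independent of the process $(\pi_t,u_t,y_t)_{t\in\mathbb Z}$. The data are $(u_t^m,y_t^m)_{t=1}^N$. For an integer $\Lambda$, let $\mathcal P(\Theta,\Lambda)$ be the set of laws of $(\pi,u,y)$ with the following properties.

- **A.1** *Dwell time.* Every maximal interval on which $\pi$ is constant has at least $T$ instants. Patterns that occur in such sequences are called *admissible*.
- **A.2** *Boundedness.* $|u_t|,|y_t|\le1$.
- **A.3** *Excitation.* For each $t$, given $\pi$ and the noiseless samples up to time $t-\Lambda$, the vector $(\phi_t,u_t,\dots,u_{t+2d-1})$ has a density bounded by $\Lambda$.
- **A.4** *Occupancy.* For every $N$, each subsystem is active during at least $N/\Lambda$ of the instants $1,\dots,N$, with probability at least $1-\Lambda/N$.

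For generic $\Theta$, A.3 holds for some $\Lambda$ whenever each input has a uniformly bounded density given $\pi$ and the earlier samples. An independent uniform dither suffices.

Call $K>0$ *achievable* if some estimator $\hat\Theta$, which knows only $s,n_a,n_b,T$ and $\sigma$, has the following property. For almost every $\Theta$, every $\Lambda$ and every $\epsilon>0$,
$$\sup_{P\in\mathcal P(\Theta,\Lambda)}P\{d_H(\hat\Theta,\Theta)>\epsilon\}\to0\quad\text{whenever }\sigma\ge1\text{ and }N/\sigma^{2K}\to\infty.$$
Here $d_H$ is the Hausdorff distance between the two sets of coefficient vectors.

**Problem 1.** *Determine the noise exponent $\kappa\doteq\inf\{K: K\text{ is achievable}\}$.*

## III. EIV-SARX Identification via Polynomially Weighted Gram Matrices

Set $\tau\doteq\min\{T,d\}$ and
$$F(s,d,T)\doteq d\left[\Big(1+\frac{s\tau}{d}\Big)^{1/\tau}-1\right].$$
Every bound involving $F$ is stated under the condition
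$$T\le d/2\quad\text{or}\quad s\le2^d.\tag{3}$$

**Theorem 2.** *(a) There are universal constants $c,C>0$ such that*
$$c\,F(s,d,T)\le\kappa\le C\,F(s,d,T).$$

*(b) If $T=1$ or $sT\le d$, then $\kappa=2s$.*

*(c) If $T\ge2d-2$ and $s<(4/3)^d$, then $\log_2s\le\kappa\le10\log_2s+10$.*

The dwell time $3n_a+2n_b+1$ of [1] meets the requirement on $T$ in (c).

The idea behind the upper bound is as follows. Segmentation forms Gram matrices $\sum_t\omega_tz_tz_t^\top$ with weights $\omega_t\in\{0,1\}$. We use instead $\omega_t=q(w_t)^2$, where $w_t$ is the window on $[t-h+1,t+h-1]$ and $q$ is a polynomial. If $q$ vanishes unless $\pi_t=i$, the weighted Gram matrix annihilates $[1,-\theta_i^\top]^\top$. Its entries are polynomials in the samples, so they have unbiased estimates at every noise level.

Let $\Psi$ be the linear map that sends each monomial $\prod_a x_a^{j_a}$ to $\prod_a\sigma^{j_a}\mathrm{He}_{j_a}(x_a/\sigma)$, where $\mathrm{He}_j$ is the monic Hermite polynomial for the standard normal law. Let $w_t^m$ denote the measured window.

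> **Algorithm 1** Identification without segmentation
>
> **Inputs:** the data, $\sigma$, $s$, the orders and $T$.
>
> **Step 1: Choice of degree.** Take $h,k$ from Theorem 3 and set $\lambda=(N/\sigma^{4k+4})^{1/12}$.
>
> **Step 2: Debiasing.** For $\deg p\le2k+2$, set $\hat E[p]=\frac1N\sum_t(\Psi p)(w_t^m)$, summing over the windows contained in the record.
>
> **Step 3: Subsystem identification.** Accept $\theta$ if $\|\theta\|\le\lambda$ and some $q$ with $\deg q\le k$ and $\|q\|=1$ satisfies
> $$\hat E[q^2]\ge\lambda^{-1},\qquad\hat E[q^2\ell_{\theta,0}^2]\le\lambda^{-3}.$$
>
> **Output:** $s$ accepted points, each chosen farthest from those already chosen (arbitrary points if none is accepted).

### A. Indicator Polynomials

A pair $(h,k)$ with $h\le d$ is *sufficient* if the following holds for generic $\Theta$. For every admissible pattern $\pi$ on $[-h+1,h-1]$, there is a polynomial $q_\pi$ of degree at most $k$ such that
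$$q_\pi\not\equiv0\text{ on }\mathcal B_\pi,\qquad q_\pi\equiv0\text{ on }\mathcal B_{\pi'}\text{ for all admissible }\pi'\text{ with }\pi'_0\ne\pi_0.\tag{4}$$

**Theorem 3.** *The pair $(1,s-1)$ is sufficient. There is a sufficient pair, depending only on $s,d,T$, with $k+1\le CF(s,d,T)$ for a universal $C$. If $T\ge2d-2$, then $(d,2j+2)$ is sufficient whenever*
$$s\prod_{i=0}^{j-1}\frac{2d+i}{3d+i}<1.\tag{5}$$

### B. Handling Noise

**Theorem 4.** *If $(h,k)$ is sufficient, then Algorithm 1 achieves $K=2k+2$.*

The algorithm does not need to know the polynomials $q_\pi$. Their existence ensures that the true subsystems are accepted, and A.3 prevents any weight from creating a spurious one.

### C. Lower Bounds

For generic $\theta_1,\dots,\theta_{s+1}$, write $\mathcal B_i\doteq\mathcal B^T(\theta_i)$. Let $\alpha(s,T)$ be the initial degree of the ideal of $\mathcal B_1\cup\dots\cup\mathcal B_s$. It is determined by ranks of matrices with entries in $\mathbb Q[\Theta]$, so it is the same for all generic tuples.

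**Theorem 5.** *Suppose that every polynomial of degree at most $k$ that vanishes on $\mathcal B_1,\dots,\mathcal B_{s-1}$, is nonnegative near $0$ in $\mathcal B_s$, and is nonpositive near $0$ in $\mathcal B_{s+1}$, also vanishes on $\mathcal B_s\cup\mathcal B_{s+1}$. Then $\kappa\ge k+1$. In particular, $\kappa\ge\alpha(s-1,T)$.*

Each $\mathcal B_i$ is defined by shifts of a single equation, so lower bounds for general subspaces do not apply to it. The next result handles this structure.

**Theorem 6.** *There is a universal $c>0$ such that $\alpha(s,T)\ge cF(s,d,T)$.*

**Corollary 1.** *For generic $\Theta$, consider the nonzero polynomials, on windows of any length, that vanish on all admissible pattern spaces. Their least degree lies between $cF(s,d,T)$ and $CF(s,d,T)$.*

## IV. Examples

### A. Four Regimes

Evaluating $F$ under (3) gives the following table, with universal implied constants.

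| Regime | Noise exponent $\kappa$ |
|---|---|
| $T=1$ or $sT\le d$ | exactly $2s$ |
| $T=2$ and $s\ge d$ | of order $\sqrt{sd}$ |
| $\max\{2d/s,\log_2s\}\le T\le d$ | of order $(d/T)\log(sT/d)$ |
| $T\ge d$ | of order $\log s$ |

### B. High Order Example

Take $n_a=n_b=10$, as in [1, Sec. IV-B], and compare $T=1$ with $T=3n_a+2n_b+1=51$. Condition (5) holds with $j=13$ for $s=100$ and with $j=21$ for $s=1000$. The exponent therefore falls from $200$ to at most $58$, and from $2000$ to at most $90$. For $s=10$, condition (5) does not improve on the bound $2s=20$, which is exact for $T\le2$.

## V. Conclusions

A dwell time remains useful at noise levels where segmentation fails. It leaves the noise exponent unchanged while $T\le d/s$, and its effect saturates, up to constant factors, when $T$ reaches $d$.

The result has several limits. It concerns generic subsystems, a known noise variance and the worst exciting input law. The factor multiplying $\sigma^{2\kappa}$ is not quantified, and Step 3 of Algorithm 1 is not claimed to run in polynomial time. The sharp constant in front of $\log s$ remains open, as does the order of $\kappa$ when both $T>d/2$ and $s>2^d$.

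## Appendix

### Proof of Lemma 1

(i) For the model $y_t=u_{t-n_b}$, the regressor consists of the last $d$ inputs. The reachability determinant is therefore a nonzero integer polynomial in $\theta$. Reachability implies that $[A(\theta)\ \ \mathbf e]$ is onto, and the remaining claims follow by composition.

The $d$-step reachability determinant along any pattern is also a nonzero polynomial in $\Theta$, as one sees by making all subsystems equal. This justifies the remark after A.4.

(ii) If $y$ is a unit impulse at time $0$ and $u$ is a unit impulse at time $n_a$, then $\phi_1,\dots,\phi_d$ is the standard basis. Hence $\phi_1,\dots,\phi_E$ are independent on a dense open set of windows. On that set the equations $y_t=\theta^\top\phi_t$ can be solved for $\theta$. ∎

### Proof of Theorem 1

Let $I'$ be any homogeneous ideal, let $\mathcal B=\{x_1=\dots=x_L=0\}$, and let $\bar I'$ be the space of restrictions to $\mathcal B$ of elements of $I'$. Choose homogeneous $p_a\in I'$ whose restrictions form a basis of $\bar I'$.

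The products $x_1^{\gamma_1}\cdots x_L^{\gamma_L}p_a$ lie in $I'$. They are linearly independent, as is seen by examining the terms of lowest degree in $x_1,\dots,x_L$ in a linear relation. Hence $H_{I'}\ge H_{\bar I'}/(1-\xi)^L$, and
$$H_{I'\cap I(\mathcal B)}=H_{I'}-H_{\bar I'}\ge[1-(1-\xi)^L]\,H_{I'}.$$
Starting from the whole ring and adding one subspace at a time gives (1).

Let $\alpha$ be the initial degree, $x=JL/D$ and $\rho=f_L(x)$. If $x\le1$, a product of linear forms gives $\alpha\le J\le D\rho/\ln2$.

If $x>1$, take $\xi=\rho/(1+\rho)$. The numerator in (1) equals $(1+1/x)^{-J}\ge e^{-D/L}$. For $1<\beta<1/\xi$ we also have $H_I(\xi)\le\beta^{-\alpha}(1-\beta\xi)^{-D}$. Therefore
$$\beta^\alpha\le e^{D/L}[1-\rho(\beta-1)]^{-D}.$$
Take $\beta=1+1/(2+2\rho)$, so that $\ln\beta\ge1/(3+2\rho)$. Since $-\ln(1-v)\le2v$ for $0\le v\le1/2$, and $1/L\le\min\{1,\rho/\ln2\}$,
$$\alpha\le(3+2\rho)\Big(\frac DL+\frac{D\rho}{1+\rho}\Big)\le\Big(\frac3{\ln2}+5\Big)D\rho\le10D\rho.\qquad∎$$

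### Proof of Theorem 3

For $h=1$, take $q_\pi=\prod_{i\ne\pi_0}\ell_{\theta_i,0}$.

In both constructions below $h\le T$, so the set $U$ of subsystems occurring in $\pi$ has at most three elements. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of $\theta_i$, $i\notin U$. We take
$$q_\pi=R\prod_{i\in U\setminus\{\pi_0\}}\ell_{\theta_i,0},$$
where $R$ has two properties:

1. $R$ vanishes on $\mathcal B_{\pi'}$ for every admissible $\pi'$ with $\pi'_0\notin U$.
2. $R$ is a product of nonzero polynomials over $\mathbb K$, each defined on a subwindow of length at most $d$.

If $U$ contains all subsystems, take $R=1$. The vanishing required in (4) is then immediate.

For the nonvanishing, substitute the parametrization of the pattern space of its subwindow into a factor of $R$, treating $\theta_i$, $i\in U$, as indeterminates. The result is a nonzero polynomial over $\mathbb K$. Otherwise, setting these indeterminates equal to a common $\theta$ would contradict Lemma 1(ii). The actual $\theta_i$, $i\in U$, are algebraically independent over $\mathbb K$, so the factor remains nonzero on that pattern space. By Lemma 1(i) it is nonzero on $\mathcal B_\pi$. The same lemma shows that $\ell_{\theta_i,0}=(\theta_{\pi_0}-\theta_i)^\top\phi_0$ is nonzero on $\mathcal B_\pi$ for $i\ne\pi_0$. Hence (4) holds.

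It remains to construct $R$. The vanishing conditions below are linear equations over $\mathbb K$, so their nonzero solutions can be chosen over $\mathbb K$. Put $X=(1+s\tau/d)^{1/\tau}$, so that $F=d(X-1)$.

*Two half windows.* Let $h=\min\{\lceil(T+1)/2\rceil,d\}$, which lies in $[\tau/2,\tau]$. Choose $r\ne0$ of least degree vanishing on $\mathcal B^h(\theta_i)$ for all $i\notin U$. Let $R$ be the product of its evaluations on $[-h+1,0]$ and on $[0,h-1]$. By A.1, every admissible pattern is constant on one of these two intervals, so property 1 holds. The ambient dimension $d+2h$ lies in $[d,3d]$, and Theorem 1 gives
$$\deg R\le60\,d f_h(s\tau/d)\le60\,d(X^2-1)=60(X+1)F.$$
This suffices when $X\le8$.

*All offsets.* If $T>d/2$, then (3) gives $X\le(1+2^d)^{2/d}\le8$. So we may assume $T\le d/2$ and $X>8$. Take $h=T$, so that the window has length $2T-1\le d$. For each $i\notin U$ and each interval of $T$ instants containing $0$, consider the subspace on which $\ell_{\theta_i,t}=0$ throughout that interval. There are at most $sT$ such subspaces, each of codimension $T$. By A.1, a polynomial vanishing on all of them has property 1. Theorem 1 supplies a nonzero one with
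$$\deg R\le30\,d(1+sT^2/d)^{1/T}\le30\,d\,T^{1/T}X\le60\,dX\le70F.$$

In both cases $\deg q_\pi\le\deg R+2$. Additive constants are absorbed because $F\ge\ln2$.

Finally, if $T\ge2d-2$, the first construction has $h=d$. Each $\mathcal B^d(\theta_i)$ has dimension $2d$ in $\mathbb R^{3d}$. Condition (5) says that $s\binom{2d+j-1}{j}<\binom{3d+j-1}{j}$, so a dimension count gives $\deg r\le j$. ∎

### Proof of Theorem 4

Fix a generic $\Theta$ and $\Lambda$. Constants in this proof may depend on these and on $h,k$, but not on $N$, $\sigma$ or the law in $\mathcal P(\Theta,\Lambda)$. The condition $N/\sigma^{4k+4}\to\infty$ means $\lambda\to\infty$.

Let $\mathcal G_t$ be generated by $\pi$ and the noiseless samples up to time $t-h+1-\Lambda$. Define
$$\bar E[p]=\frac1N\sum_t\mathbb E[p(w_t)\mid\mathcal G_t].$$

*Concentration.* Let $p$ be a monomial of degree at most $2k+2$. Given the noiseless process, the variables $(\Psi p)(w_t^m)-p(w_t)$ have mean zero and variance $O(\sigma^{4k+4})$, and they are independent for disjoint windows. The variables $p(w_t)-\mathbb E[p(w_t)\mid\mathcal G_t]$ are bounded, centered, and uncorrelated at lags of at least $\Lambda+2h$. Hence
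$$\mathbb E\,|\hat E[p]-\bar E[p]|^2\le C\sigma^{4k+4}/N=C\lambda^{-12}.$$
With probability tending to one, all these errors are at most $\lambda^{-11/2}$. For large $\lambda$ it follows that, simultaneously for all $q$ of degree at most $k$ with $\|q\|=1$ and all $\|\theta\|\le\lambda$,
$$|(\hat E-\bar E)[q^2]|\le\lambda^{-3},\qquad|(\hat E-\bar E)[q^2\ell_{\theta,0}^2]|\le\lambda^{-3}.\tag{6}$$

*No spurious subsystem is accepted.* Given $\mathcal G_t$, the window $w_t$ lies in a fixed pattern space $\mathcal B$. By A.2 and A.3, its free coordinates have a bounded density on a fixed cube. For polynomials $g$ of degree at most $k+1$ in these coordinates,
$$c\|g\|^2\le\mathbb E[g^2\mid\mathcal G_t]\le C\|g\|^2.\tag{7}$$
The lower bound holds because the volume of $\{|g|\le\epsilon\}$ in the cube tends to zero with $\epsilon$, uniformly on the compact set $\|g\|=1$.

Compactness also gives $\|g_1g_2\|\ge c\|g_1\|\|g_2\|$ for polynomials of bounded degree. On $\mathcal B$ the central residual equals $(\theta_{\pi_t}-\theta)^\top\phi_t$, whose norm is at least $c\|\theta_{\pi_t}-\theta\|$ by Lemma 1(i). There are finitely many patterns. Applying (7) to the restrictions of $q$ and $q\ell_{\theta,0}$ and summing over $t$ gives
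$$\bar E[q^2\ell_{\theta,0}^2]\ge c\,\mathrm{dist}(\theta,\Theta)^2\,\bar E[q^2].$$
If $\theta$ is accepted with weight $q$, then (6) gives $\bar E[q^2]\ge1/(2\lambda)$ and $\bar E[q^2\ell_{\theta,0}^2]\le2\lambda^{-3}$. Hence $\mathrm{dist}(\theta,\Theta)\le C/\lambda$.

*Every true subsystem is accepted.* By A.4, with probability tending to one, for each $i$ some pattern $\pi$ with $\pi_0=i$ occurs in at least $cN$ windows. Let $q=q_\pi/\|q_\pi\|$. By (4) and (7), $\bar E[q^2]\ge c'>0$ and $\bar E[q^2\ell_{\theta_i,0}^2]=0$. By (6), $\theta_i$ is accepted for large $\lambda$.

The accepted set is compact, contains $\Theta$, and lies within $C/\lambda$ of it. For large $\lambda$, the farthest-point rule selects one point near each $\theta_i$. ∎

### Proof of Theorem 5

Let $\Theta=(\theta_1,\dots,\theta_s)$ and $\Theta'=(\theta_1,\dots,\theta_{s-1},\theta_{s+1})$. Constants in this proof are independent of $N$ and $\sigma$.

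*Matching moments.* Let $\mu_i$ be the uniform law on the subset $Q_i\subset\mathcal B_i$ whose free coordinates lie in $[-1,1]$. On polynomials of degree at most $k$, consider the functionals
$$p\mapsto\sum_{i\ne s+1}\int p\,g_i\,d\mu_i-\sum_{i\ne s}\int p\,g_i'\,d\mu_i,$$
where the functions $g_i,g_i'$ are positive, bounded and bounded away from zero. These functionals form a convex cone in a finite-dimensional space.

Suppose that the cone does not contain $0$. By proper separation, there is a $p$ on which all the functionals are nonnegative and at least one is positive. Let one density tend to the indicator of a set and the others to zero. This shows that $p\ge0$ on $Q_i$ for $i\ne s+1$, and $p\le0$ on $Q_i$ for $i\ne s$. By hypothesis $p$ then vanishes on every $\mathcal B_i$, a contradiction.

So the cone contains $0$. After normalization we obtain probability laws $\mu=\sum_{i\neq s+1} g_i\mu_i$ and $\mu'=\sum_{i\ne s} g_i'\mu_i$ with equal moments up to order $k$. Symmetrizing the densities under $v\mapsto-v$ preserves this and makes both laws centered.

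*One noisy window.* Add $\mathcal N(0,\varsigma^2I)$ noise to $v\sim\mu$ and divide by $\varsigma$. The density of the result with respect to the standard Gaussian law $\gamma$ is
$$\mathcal R(x)=\mathbb E\exp\big(x^\top v/\varsigma-\|v\|^2/(2\varsigma^2)\big).$$
Define $\mathcal R'$ from $\mu'$ in the same way. Jensen's inequality gives $\mathcal R'\ge e^{-C/\varsigma^2}$. Gaussian integration gives
$$\int(\mathcal R-\mathcal R')^2d\gamma=\sum_{j>k}\frac{\|\mathbb E_\mu v^{\otimes j}-\mathbb E_{\mu'}v^{\otimes j}\|^2}{j!\,\varsigma^{2j}}.$$
The supports are bounded. Hence the $\chi^2$ divergence, and therefore the Kullback–Leibler divergence, is $O(\varsigma^{-2k-2})$ as $\varsigma\to\infty$.

*Splicing the windows.* Draw independent labelled windows $(i_r,v_r)$, $r\in\mathbb Z$, from the mixture $\mu$, with $v_r\in Q_{i_r}$. Let $x_r$ be the initial regressor of $v_r$. Build a trajectory from cycles of $2T+d$ instants. Cycle $r$ starts with regressor $x_r$ and has three parts:

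1. For $T$ instants, subsystem $i_r$ is active and the samples are those of $v_r$.
2. For $T$ instants, subsystem $1$ is active, with an independent input vector $\omega_r$ uniform on $[-1,1]^T$.
3. For $d$ instants, subsystem $1$ is active, with the unique inputs that steer the regressor to $x_{r+1}$. These exist by Lemma 1(i).

Do the same with $\mu'$. The samples of cycle $r$ are a linear function of $(v_r,\omega_r,v_{r+1})$. This function depends only on $\theta_1$, so it is the same for $\Theta$ and $\Theta'$.

Scaling both trajectories by a common small constant ensures A.2. Property A.1 holds by construction, and A.4 follows from Chebyshev's inequality.

To check A.3, condition on the labels and let $t$ lie in cycle $r$. The vector formed by $x_r$ and all inputs of cycles $r,r+1,r+2$ is an invertible linear image of the following variables: the free coordinates of $v_r,v_{r+1},v_{r+2}$, the vectors $\omega_r,\omega_{r+1},\omega_{r+2}$, and $x_{r+3}$. It therefore has a bounded density with bounded support, and it is independent of the samples in cycles up to $r-2$. By Lemma 1(i), $(\phi_t,u_t,\dots,u_{t+2d-1})$ is its image under one of finitely many surjective linear maps. So A.3 holds, and for some $\Lambda$ the two laws lie in $\mathcal P(\Theta,\Lambda)$ and $\mathcal P(\Theta',\Lambda)$.

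*Indistinguishability.* Under both laws the noiseless record has the form $Mv+M_0\omega$, where $v$ stacks at most $N+2$ windows. The matrix $M$ is banded with bounded entries, so $\|M\|_2\le C_0$ uniformly in $N$.

The measured record can be simulated from $v+\mathcal N(0,\sigma^2C_0^{-2}I)$. Apply $M$, then add $M_0\omega$ and independent Gaussian noise of covariance $\sigma^2(I-MM^\top/C_0^2)$. By data processing, the Kullback–Leibler divergence between the two measured records is $O(N\sigma^{-2k-2})$.

Suppose that some $K<k+1$ were achievable. By Fubini's theorem, we can choose a generic $(\theta_1,\dots,\theta_{s+1})$ such that the estimator succeeds for both $\Theta$ and $\Theta'$. Take $N=\lceil\sigma^{K+k+1}\rceil$ and let $\sigma\to\infty$. Then $N/\sigma^{2K}\to\infty$, while the total variation distance between the records tends to zero by Pinsker's inequality. This contradicts $d_H(\Theta,\Theta')>0$.

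For $k=\alpha(s-1,T)-1$ the hypothesis holds, because only $p=0$ vanishes on $\mathcal B_1,\dots,\mathcal B_{s-1}$. ∎

### Proof of Theorem 6

We need the following preliminary result.

**Lemma 2.** *(a) If $k\le d$ and $2^k\le s$, then $\alpha(s,T)>k$.*

*(b) If $T\le d$ and $\binom{k+T}{T}\le s$, then $\alpha(s,T)>k$.*

*(c) If $T\le d$, then $\alpha(s,T)\ge c_0Tf_T(s)$ for all $s\ge1$, with a universal $c_0>0$.*

*Proof.* (a) Assume $k\ge1$. Write $\theta=(a_1,\dots,a_{n_a},b_1,\dots,b_{n_b})$, and set $a_\theta(\zeta)=1-\sum_j a_j\zeta^{-j}$ and $b_\theta(\zeta)=\sum_j b_j\zeta^{-j}$. For real $\zeta\ne0$, the signal $(y_t,u_t)=\zeta^t(b_\theta(\zeta),a_\theta(\zeta))$ lies in $\mathcal B^T(\theta)$.

Fix distinct nonzero $\zeta_1,\dots,\zeta_k$. At the model $y_t=u_{t-n_b}$, the partial derivatives of $b_\theta(\zeta)/a_\theta(\zeta)$ with respect to $\theta$ are $\zeta^{-1},\dots,\zeta^{-d}$, in some order. By the Vandermonde determinant, the image of $\theta\mapsto(b_\theta(\zeta_j)/a_\theta(\zeta_j))_{j\le k}$ has nonempty interior. A nonzero multiaffine polynomial cannot vanish on such a set, so the tensors
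$$V(\theta)=\bigotimes_{j=1}^k\big(b_\theta(\zeta_j),a_\theta(\zeta_j)\big)$$
span $(\mathbb R^2)^{\otimes k}$. Hence $\det[V(\theta_1),\dots,V(\theta_{2^k})]$ is a nonzero polynomial over $\mathbb Q$ in $\Theta$ and the $\zeta_j^{-1}$. For generic $\Theta$, it is nonzero on a dense set of $(\zeta_1,\dots,\zeta_k)$.

Let a form of degree $k$ vanish on all $\mathcal B_i$, and let $P$ be its polarization. Then $P$ vanishes on each $\mathcal B_i^{\,k}$. Restrict the $j$th argument of $P$ to the signals $\zeta_j^t\,x$ with $x\in\mathbb R^2$. The resulting multilinear form annihilates every $V(\theta_i)$. It is therefore zero for a dense set of $(\zeta_j)$, and by continuity for all nonzero $\zeta_j$. Exponential signals span the space of windows, so $P=0$.

(b) We slice down to general points, as in the lower bound of [11]. For fixed $(\phi_1,u_1,\dots,u_T)$, each $\theta$ determines an output vector $y(\theta)\in\mathbb R^T$. By Lemma 1(ii), for some choice of $(\phi_1,u)$ the image of $\theta\mapsto y(\theta)$ has nonempty interior.

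Consequently, the interpolation determinant for polynomials of degree at most $k$ at the points $y(\theta_i)$, $i\le\binom{k+T}{T}$, is a nonzero polynomial over $\mathbb Q$ in $(\Theta,\phi_1,u)$. For generic $\Theta$ it is nonzero for a dense set of $(\phi_1,u)$. A polynomial of degree at most $k$ vanishing on all $\mathcal B_i$ vanishes on each of these slices, and hence is zero.

(c) Let $x=(1+s)^{1/T}$ and $\alpha=\alpha(s,T)$. If $x>6$, part (b) gives
$$x^T\le\binom{\alpha+T}{T}\le\Big(\frac{e(\alpha+T)}T\Big)^T,$$
so $\alpha\ge T(x/e-1)\ge Tx/5$. If $x\le6$, then $\log_2s\le3d$. Part (a) with $k=\lfloor\frac13\log_2s\rfloor$ gives $\alpha\ge c\ln(1+s)=cT\ln x\ge c'T(x-1)$. ∎

The proof of the theorem has three cases.

*Case $T>d$.* Here $s\le2^d$, so $(1+s)^{1/d}\le3$ and $F\le C\ln(1+s)$. Lemma 2(a) gives $\alpha(s,T)\ge\lfloor\log_2s\rfloor+1\ge\log_2(1+s)$.

*Case $n_a/4<T\le d$.* Here $T>d/8$, and Lemma 2(c) gives $\alpha(s,T)\ge(c_0d/8)f_T(sT/d)=c_0F/8$.

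*Case $4T\le n_a$.* For any nonzero $m\in\mathbb R^{d+1}$, the forms $m^\top z_t$, $1\le t\le T$, are independent, being shifts of one another. They define a subspace of codimension $T$ that depends continuously on $m$. The absence of vanishing forms of a given degree is an open condition on $(m_1,\dots,m_s)$. Up to scaling, the vectors $m_i=[1,-\theta_i^\top]^\top$ with generic $\Theta$ are dense. Hence any choice of nonzero $m_i$ gives a lower bound on $\alpha(s,T)$.

Let $g=\lfloor n_a/(4T)\rfloor$, so that $d/(16T)\le g\le d/T$. For $0\le r<g$ and $1-T\le t\le T$, define
$$y^{(r)}_t=y_{t-4rT},\qquad u^{(r)}_t=y_{t-4rT-2T}.$$
These are $g$ disjoint blocks of coordinates of the window. Each block is itself a window of length $T$ for models of orders $(T,T)$. The residual of such a model has the form $m^\top z_t$ with $m\ne0$, since its largest lag is at most $4gT-T\le n_a$.

Assign generic models of orders $(T,T)$ to the blocks. The intersection of ideals generated in disjoint sets of variables is their tensor product, so the initial degrees of the blocks add.

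If $s<g$, use one model in each of $s$ blocks to get $\alpha(s,T)\ge s\ge F$. Otherwise use $\lfloor s/g\rfloor\ge sT/(2d)$ models in each block. The remaining subsystems cannot lower the initial degree. Lemma 2(c), applied to each block, and concavity give
$$\alpha(s,T)\ge g\,c_0Tf_T\Big(\frac{sT}{2d}\Big)\ge\frac{c_0}{32}F.\qquad∎$$

### Proof of Theorem 2

(a) The upper bound follows from Theorems 3 and 4. Theorems 5 and 6, together with concavity, give
$$\kappa\ge\alpha(s-1,T)\ge cF(s-1,d,T)\ge\tfrac c2F(s,d,T).$$

(b) The pair $(1,s-1)$ gives $\kappa\le2s$. For the converse, we verify the hypothesis of Theorem 5 with $k=2s-1$.

Let $p$ be as in that theorem. Near the origin, its restriction to $\mathcal B_s$ is nonnegative and vanishes on the $s$ subspaces $\mathcal B_s\cap\mathcal B_i$, $i\ne s$. For $i=s+1$ this follows from the two sign conditions. Its gradient along $\mathcal B_s$ therefore vanishes at those points too. Since $p$ is a polynomial, the restriction vanishes to second order on all of each intersection.

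If $T=1$, these intersections are $s$ distinct hyperplanes of $\mathcal B_s$, because $d\ge2$ and the subsystems are generic. The restriction is divisible by the square of each of their equations. Its degree is less than $2s$, so it is zero.

If $sT\le d$, the $(s+1)T$ forms $\ell_{\theta_i,t}$, $1\le t\le T$, are independent. As in the proof of Theorem 6, it suffices to check this for one choice of nonzero vectors $m_i$. Choose the forms $m_i^\top z_t$ among $y_{t-jT}$ with $0\le jT\le n_a$, and $u_{t-1-jT}$ with $0\le jT<n_b$. These use disjoint coordinates, and the number of choices is
$$\lfloor n_a/T\rfloor+1+\lceil n_b/T\rceil\ge\lfloor d/T\rfloor+1\ge s+1.$$
Thus the $s$ groups $(\ell_{\theta_i,t})_{t\le T}$, $i\ne s$, extend to a coordinate system on $\mathcal B_s$. Every monomial of the restriction has degree at least two in each group, so again the restriction is zero.

The same argument applies to $-p$ on $\mathcal B_{s+1}$. Hence $\kappa\ge2s$.

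(c) Theorem 5 and Lemma 2(a) give $\kappa\ge\lfloor\log_2(s-1)\rfloor+1\ge\log_2s$. Let $j=\lfloor\log_{4/3}s\rfloor+1\le d$. Each factor in (5) is at most $3/4$, so (5) holds. Theorems 3 and 4 give $\kappa\le4j+6\le10\log_2s+10$. ∎

### Proof of Corollary 1

The nonzero polynomial $q_\pi\ell_{\theta_{\pi_0},0}$ vanishes on every admissible pattern space. Theorem 3 therefore gives the upper bound.

For the lower bound, enlarge the window to $r$ blocks of $T$ instants. Let $p\ne0$ vanish on all pattern spaces whose patterns are constant on each block. We show by induction on $r$ that $\deg p\ge\alpha(s,T)$. The case $r=1$ is the definition of $\alpha$.

For $r>1$, expand $p$ in the inputs and outputs of the last block. Its coefficients are polynomials in the window $w$ of the first $r-1$ blocks. If all of them vanish on all block-constant pattern spaces, apply the induction hypothesis to a nonzero coefficient.

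Otherwise there are a block-constant pattern $\pi$ and a point $w^0\in\mathcal B_\pi$ with $p(w^0,\cdot)\ne0$. By Lemma 1(i), there is an affine map $x\mapsto w(x)\in\mathcal B_\pi$ whose image contains $w^0$ and for which the regressor at the start of the last block equals $x$. Then $p(w(x),\cdot)$ is a nonzero polynomial on windows of length $T$. It has degree at most $\deg p$ and vanishes on $\mathcal B_1,\dots,\mathcal B_s$. Hence $\deg p\ge\alpha(s,T)$, and Theorem 6 completes the proof. ∎
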